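\documentclass[preprint,amsmath,amssymb,aps,physrev]{revtex4-2}
\usepackage{amsthm}
\usepackage{hyperref}

\newcommand{\bS}{\mathbf{S}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Fq}{\mathbb{F}_q}
\newcommand{\SE}{\operatorname{SE}}
\newcommand{\TSE}{\operatorname{TSE}}
\newcommand{\Syn}{\operatorname{Syn}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\rank}{\operatorname{rank}}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\newtheorem{observation}{Observation}

\begin{document}

\title{The Synergy Spectrum: Complete Inequalities, Hidden Synergy, and Gaussian Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The synergistic effects of Lyu, Clark, and Raviv divide the information that $N$ sources carry about a target into $N$ signed terms, one for each interaction order.
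We ask which values this vector, the synergy spectrum, can take, and obtain three results for every $N\ge2$.
First, over finite alphabets of unrestricted size, the closure of the set of spectra is an explicit polyhedral cone with $N+\binom{\lfloor N/2\rfloor}{2}$ facets, and every interior point is attained exactly.
In particular, the effect of order $K$ is nonnegative in all systems if and only if $K\le (N+1)/2$.
Second, we give a closed formula, tight in the limit for every spectrum, for the least average information that groups of $K$ sources can carry.
It shows that all effects of order two and above can tend to zero while the share of the information held by each nonempty proper subset of the sources tends to $1/N$.
Finally, we determine the closure of the set of spectra of Gaussian systems with a target of fixed dimension and sources of unrestricted dimension.
\end{abstract}

\maketitle

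\section{Introduction}\label{sec:intro}

Mutual information measures how much the sources $S_1,\dots,S_N$ say about a target $T$, but not how many of them must be observed together.
The Partial Information Decomposition (PID) of Williams and Beer~\cite{wb} addresses this with a lattice of information atoms; see~\cite{review} for a survey.
With three or more sources, natural requirements on these atoms are incompatible~\cite{rauh,lcr}.

Lyu, Clark, and Raviv~\cite{lcr} proposed measures that need no lattice.
For each $K$, they resample all groups of $K$ sources independently given $T$, and compute the information in the resulting list.
The change in this information from size $K-1$ to size $K$ is the \emph{$K$-th order synergistic effect} $\SE_K$.
The sum of the effects over $K\ge2$ is the difference between true and shuffled information familiar from population coding~\cite{schneidman,latham}, so the construction resolves that difference by order.
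In a sequel~\cite{gauss}, the same authors named the vector of effects the \emph{synergy spectrum}, computed it for Gaussian systems, and used it to locate the dominant order of interaction.

The entries of the spectrum can be negative, as happens in the Ising experiments of~\cite{lcr} and in the Gaussian benchmark of~\cite{gauss}.
The latter paper notes that a certain ordering of covariance matrices suffices for $\SE_K\ge0$, and leaves open when that ordering holds.
We know of no other result on the signs, and of no inequality between different orders.
We therefore ask: \emph{which vectors are synergy spectra?}

Questions of this kind have a long history for entropy.
Han~\cite{han} found the linear inequalities that govern entropies averaged over subsets of each size.
Ibinson, Linden, and Winter~\cite{ilw} used secret sharing to show that monotonicity is the only constraint on the relative entropies of subsystems.
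On the other hand, Mat\'u\v{s}~\cite{matusinf} showed that no finite list of linear inequalities describes the joint entropies of four variables.
These results do not cover the spectrum.
Each order uses a different list of $\binom NK$ variables, and the lists are not nested.

We prove three theorems.
\textit{(i)} For finite alphabets, we give the complete list of inequalities satisfied by the spectrum.
Some of them fix the sign of the lower half, and some are of Shearer type.
For $N\ge4$ there is a third family, which ties each high order to a window of lower orders.
\textit{(ii)} Given the spectrum, we find the sharp lower bound on the average information in groups of each size.
This determines how much synergy a spectrum can conceal.
\textit{(iii)} We describe the closure of the set of Gaussian spectra with vector-valued sources, and show that the covariance ordering of~\cite{gauss} holds in all such systems exactly when $K\le(N+1)/2$.

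Section~\ref{sec:framework} recalls the definitions.
Sections~\ref{sec:cone}, \ref{sec:hidden}, and~\ref{sec:gauss} present the three theorems, Section~\ref{sec:cases} works through examples, and Section~\ref{sec:discussion} discusses their scope.
The proofs are in the appendices.

\section{The Synergy Spectrum Framework}\label{sec:framework}

A \emph{system} is a joint distribution of a target $T$ and sources $\bS=(S_1,\dots,S_N)$, with $N\ge2$.
Alphabets are finite unless the system is said to be Gaussian, and logarithms are in base two.
Write $\bS_A=(S_i)_{i\in A}$ for $A\subseteq[N]$.
Let $\cL_K$ be the family of subsets of $[N]$ of size $K$, and put
\[
n_K=\binom NK,\qquad m=\lfloor N/2\rfloor .
\]

A \emph{copy} of $A$ is a random variable $\bS'_A$ with the same conditional law given $T$ as $\bS_A$.
The members of a list of copies are always taken to be conditionally independent given $T$, even when their sets overlap or coincide.

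\begin{definition}[Synergy Spectrum~\cite{lcr,gauss}]\label{def:spectrum}
Let $\bY_K=(\bS'_A)_{A\in\cL_K}$.
The \emph{profile} of a system is the sequence $F_K=I(T;\bY_K)$, with $F_0=0$.
Its \emph{spectrum} is the vector with entries
\[
\SE_K=F_K-F_{K-1},\qquad K\in[N].
\]
The synergistic information is $\Syn=\SE_N$, and the total synergistic effect is $\TSE=F_N-F_1$.
\end{definition}

Ref.~\cite{gauss} lists the entries with $K\ge2$.
We include $\SE_1$, so that the entries sum to $F_N=I(\bS;T)$.
When independent systems are combined source by source, their spectra add.

We use Shamir's scheme~\cite{shamir} in the following form.
For every $k\in[N]$, a finite-valued secret can be \emph{shared with threshold $k$}: using fresh randomness, one generates $N$ shares such that any $k$ of them determine the secret, while the law of fewer than $k$ does not depend on it.

\begin{observation}[Thresholds and Repetition]\label{obs:two}
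\textup{(a)} Let $T=(T_1,\dots,T_{N+1})$ have independent components.
Share $T_k$ among the sources with threshold $k$ for each $k\le N$, and withhold $T_{N+1}$.
Then $\SE_K=H(T_K)$.
Thus every nonnegative vector is a spectrum, and $H(T)$ can be any number at least as large as the sum of its entries.

\textup{(b)} Let $T$ be a uniform bit, and let all sources equal one and the same output of an erasure channel with erasure probability $1/2$.
Then $F_K=1-2^{-n_K}$, so $\SE_K<0$ for every $K>(N+1)/2$.
\end{observation}

The second example suggests treating the two halves of the spectrum separately.
The \emph{mirror} of an order $K\in[N]$ is $K^*=N+1-K$.
We call $K$ \emph{low}, \emph{middle}, or \emph{high} according as $K<K^*$, $K=K^*$, or $K>K^*$.
The low orders are $1,\dots,m$.
For low $K$, put
\begin{equation}\label{eq:weights}
p_K=\frac{n_{K-1}}{n_K}=\frac{K}{K^*},\qquad
w_K=w_{K^*}=\frac1{1-p_K}=\frac{N+1-K}{N+1-2K},\qquad
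\gamma_K=\frac1{n_{K-1}}-\frac1{n_K}.
\end{equation}

For an arbitrary vector $s\in\mathbb R^N$ we also write $F_K=s_1+\dots+s_K$.

\begin{definition}[Intercepts]\label{def:intercept}
For a low or high order $K$, let $R_K$ be the value at $0$ of the line through the points $(n_{K-1},F_{K-1})$ and $(n_K,F_K)$.
Explicitly, for low $K$ and $L=K^*$,
\begin{equation}\label{eq:R}
R_K=\frac{F_{K-1}-p_KF_K}{1-p_K}=F_K-w_Ks_K,\qquad
R_L=\frac{F_L-p_KF_{L-1}}{1-p_K}=F_{L-1}+w_Ls_L .
\end{equation}
\end{definition}

Since $n_L=n_{K-1}$ and $n_{L-1}=n_K$, these formulas are equivalent to
\begin{equation}\label{eq:ratio}
\frac{F_K}{n_K}-\frac{F_{K-1}}{n_{K-1}}=-\gamma_KR_K,\qquad
\frac{F_L}{n_L}-\frac{F_{L-1}}{n_{L-1}}=\gamma_{L^*}R_L .
\end{equation}

\section{Attainable Spectra: A Complete List of Inequalities}\label{sec:cone}

\subsection{The Cone of Spectra}

\begin{definition}\label{def:cone}
Let $\Gamma_N$ be the set of $s\in\mathbb R^N$ such that
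\begin{align}
s_K&\ge0 &&\text{for } 1\le K\le (N+1)/2, \tag{I}\label{eq:I}\\
s_1+\dots+s_{L-1}+w_Ls_L&\ge0 &&\text{for high } L, \tag{II}\label{eq:II}\\
w_Ks_K+\sum_{K<J<L}s_J+w_Ls_L&\ge0 &&\text{for high } L \text{ and } 2\le K\le L^*. \tag{III}\label{eq:III}
\end{align}
\end{definition}

By~\eqref{eq:R}, inequality~\eqref{eq:II} says that $R_L\ge0$, and~\eqref{eq:III} says that $R_L\ge R_K$.
According to~\eqref{eq:III}, a negative effect at a high order must be offset within every window that reaches down to its mirror order or beyond.
A large first-order term cannot supply this offset.

\begin{theorem}[Characterization of Synergy Spectra]\label{thm:cone}
Let $N\ge2$, and consider systems on arbitrary finite alphabets.
\begin{enumerate}
\item[(i)] The spectrum of every system lies in $\Gamma_N$, and $H(T)\ge\max_KF_K$.
\item[(ii)] Every point of $\Gamma_N$ is a limit of spectra.
If $s$ is an interior point and $H_0>\max_KF_K$, then some system has spectrum exactly $s$ and $H(T)=H_0$.
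\item[(iii)] The $N+\binom m2$ inequalities \eqref{eq:I}--\eqref{eq:III} define distinct facets of $\Gamma_N$.
\end{enumerate}
\end{theorem}

The theorem is deduced in Appendix~\ref{app:cone} from three lemmas, which are proved in Appendices~\ref{app:necessity}--\ref{app:realization}.

\begin{lemma}[Necessity]\label{lem:necessity}
Every spectrum satisfies \eqref{eq:I}--\eqref{eq:III}.
\end{lemma}

The idea behind~\eqref{eq:III} is that intercepts bound the dependence among the copies.
A low intercept is a lower bound on this dependence, a high intercept is an upper bound, and the dependence grows when each copied set is enlarged.

The second lemma writes each point of $\Gamma_N$ as a sum of simple profiles.
It also keeps track of the following numbers, whose meaning is explained in Section~\ref{sec:hidden}.
Put $c_1=0$ and $c_j=\max\{0,R_2,\dots,R_j\}$ for $2\le j\le m$, and let
\begin{equation}\label{eq:t}
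t_K=\frac{F_K}{n_K}+\sum_{j=1}^{\min\{K,N-K\}}\gamma_jc_j,\qquad 0\le K\le N .
\end{equation}

\begin{lemma}[Decomposition]\label{lem:decomposition}
For every $s\in\Gamma_N$ there are finitely many triples $(x_i,k_i,r_i)$, with $x_i>0$, $k_i\in[N]$, and $r_i$ a positive integer, such that for all $K\in[N]$,
\begin{equation}\label{eq:mixture}
F_K=\sum_{i:\,k_i\le K}x_i\min\{n_K,r_i\}
\end{equation}
and $t_K=\sum_{i:\,k_i\le K}x_i$.
\end{lemma}

Each term of~\eqref{eq:mixture} combines the two mechanisms of Observation~\ref{obs:two}.
One random linear equation in $r_i$ unknowns is shared with threshold $k_i$.
Every copy of a sufficiently large group then reveals a fresh equation, until the unknowns are determined.

\begin{lemma}[Realization]\label{lem:realization}
Let $F$ have the form~\eqref{eq:mixture} for some such triples, and let $H_0\ge\max_KF_K$.
There is a sequence of systems whose profiles tend to $F$, in which $H(T)\to H_0$ and $I(T;\bS_A)\to\sum_{i:\,k_i\le|A|}x_i$ for every nonempty $A\subseteq[N]$.
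\end{lemma}

\subsection{Signs and Ranges}

The following consequences are also proved in Appendix~\ref{app:cone}.

\begin{corollary}\label{cor:range}
Write $I=I(\bS;T)$.
\begin{enumerate}
\item[(i)] $\SE_K\ge0$ holds in all systems if and only if $K\le(N+1)/2$.
Every pattern of signs occurs at the high orders.
\item[(ii)] For all $K$ and all high $L$,
\[
\SE_K\le n_KI,\qquad \SE_L\ge-(n_{L-1}-n_L)I,\qquad -(N-1)I\le\Syn\le\TSE\le I .
\]
None of the coefficients of $I$ can be improved.
\item[(iii)] If $\Syn=\TSE$, then $\SE_{K^*}=-\SE_K$ for all $2\le K\le N-1$.
\end{enumerate}
\end{corollary}

By (ii), a single entry of the spectrum can exceed the information being decomposed by a factor exponential in $N$.

\section{Hidden Synergy: What the Spectrum Can Conceal}\label{sec:hidden}

The spectrum is meant to describe how information is distributed over groups of different sizes.
We therefore compare it with the average information that such groups carry in the original system,
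\[
\bar I_K=\frac1{n_K}\sum_{A\in\cL_K}I(T;\bS_A).
\]
The difference $I(\bS;T)-\bar I_K$ is the information that a group of $K$ sources misses on average.
The next theorem, proved in Appendix~\ref{app:hidden}, determines how large it can be.

\begin{theorem}[Least Information in Groups]\label{thm:hidden}
Let $t_K$ be the function of the spectrum given by~\eqref{eq:t}.
\begin{enumerate}
\item[(i)] Every system on finite alphabets satisfies $\bar I_K\ge t_K$ for all $K\in[N]$.
\item[(ii)] For every $s\in\Gamma_N$ there is a sequence of such systems whose spectra tend to $s$ and in which $I(T;\bS_A)\to t_{|A|}$ for every nonempty $A$.
\end{enumerate}
\end{theorem}

Consider $s=(1,0,\dots,0)$, the spectrum of the system in which the target and all sources equal one uniform bit.
Here $F_K=1$ for all $K\in[N]$, and $c_j=1$ for $2\le j\le m$.
The sum in~\eqref{eq:t} telescopes, and $t_K=1/N$ for $1\le K\le N-1$.
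Since $t_K$ is continuous in $s$, we obtain the following.

\begin{corollary}[A Flat Spectrum]\label{cor:flat}
There is a sequence of systems with $I(\bS;T)\to1$ and $\SE_K\to0$ for all $K\ge2$, in which $I(T;\bS_A)\to1/N$ for every nonempty proper subset $A$.
The constant $1/N$ cannot be lowered.
\end{corollary}

The spectrum of a fully redundant system is thus approached by systems in which a fraction $1-1/N$ of the information needs all $N$ sources.

\section{Spectra of Gaussian Systems}\label{sec:gauss}

Following~\cite{gauss}, let $(T,\bS)$ be jointly Gaussian with positive definite covariance, and put $\Psi_K=\Cov(T\mid\bY_K)$.
That paper observes that $\Psi_{K-1}\succeq\Psi_K$ implies $\SE_K\ge0$, and asks when this ordering holds.
The following theorem is proved in Appendix~\ref{app:gauss}.

\begin{theorem}[Gaussian Spectra]\label{thm:gauss}
Fix $N\ge2$ and $d\ge1$.
Consider the Gaussian systems whose target has dimension $d$ and whose sources have arbitrary finite dimensions.
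\begin{enumerate}
\item[(i)] The closure of the set of their profiles consists of the sequences
\begin{equation}\label{eq:gauss}
F_K=\frac12\sum_{j=1}^d\log(1+n_K\rho_{j,K}),\qquad 0\le\rho_{j,1}\le\dots\le\rho_{j,N}.
\end{equation}
\item[(ii)] For high $L$, the infimum of $\SE_L$ over these systems is $-\frac d2\log\frac{L}{N+1-L}$.
\item[(iii)] The ordering $\Psi_{K-1}\succeq\Psi_K$ holds in all these systems if and only if $K\le(N+1)/2$.
\end{enumerate}
\end{theorem}

For a scalar target, condition~\eqref{eq:gauss} says that $(4^{F_K}-1)/n_K$ is nonnegative and nondecreasing in $K$.

\section{Case Studies}\label{sec:cases}

\subsection{Few Sources}

Table~\ref{tab:small} lists the inequalities for $N\le6$.
For four sources, as in the nearest-neighbor Ising experiment of~\cite{lcr}, both $\SE_2$ and $\SE_2+\SE_3$ are nonnegative.
A negative total synergistic effect therefore requires a fourth-order effect that is at least as negative.

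\begin{table}[htbp]
\caption{\label{tab:small}The facets of $\Gamma_N$ for $N\le6$. Each listed expression is nonnegative, and $F_K=s_1+\dots+s_K$.}
\begin{ruledtabular}
\begin{tabular}{clll}
$N$ & \eqref{eq:I} & \eqref{eq:II} & \eqref{eq:III}\\ \hline
2 & $s_1$ & $F_1+2s_2$ & none\\
3 & $s_1,s_2$ & $F_2+\frac32s_3$ & none\\
4 & $s_1,s_2$ & $F_2+3s_3$,\ \ $F_3+\frac43s_4$ & $s_2+s_3$\\
5 & $s_1,s_2,s_3$ & $F_3+2s_4$,\ \ $F_4+\frac54s_5$ & $2s_2+s_3+2s_4$\\
6 & $s_1,s_2,s_3$ & $F_3+4s_4$,\ \ $F_4+\frac53s_5$, & $s_3+s_4$,\ \ $\frac53s_2+s_3+4s_4$,\\
 & & $F_5+\frac65s_6$ & $\frac53s_2+s_3+s_4+\frac53s_5$
\end{tabular}
\end{ruledtabular}
\end{table}

\subsection{One Spectrum, Two Interaction Orders}

For $N=4$, the profile $(12,18,16,4)$ has two representations of the form~\eqref{eq:mixture}:
\[
3\,(4,4,4,1)+(0,6,4,1)=3\,(4,6,4,1)+(0,0,4,1).
\]
Lemma~\ref{lem:realization} turns them into two sequences of systems with the same limiting spectrum $(12,6,-2,-12)$.
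In the first limit, groups of sizes $1,2,3,4$ carry $3,4,4,4$ bits, so the only gain is at order two.
In the second they carry $3,3,4,4$ bits, so the only gain is at order three.
There $\SE_2$ is positive although a second source adds nothing, and $\SE_3$ is negative although a third source adds one bit.

\subsection{The Gaussian Benchmark}

The benchmark of~\cite{gauss} has $N=5$ and $d=2$.
A pair of sources accurately determines one target coordinate, and the other three sources accurately determine the second.
The reported values are $\SE_4=0.34$ and $\SE_5=-0.90$ nats.
Theorem~\ref{thm:gauss} gives $\SE_5\ge-\ln5\approx-1.61$ nats for every Gaussian system with this $N$ and $d$.

An approximate count explains both reported values.
The pair lies in $3,3,1$ sets of sizes $3,4,5$, and the triple lies in $1,2,1$ such sets.
If the prior and the incomplete groups are neglected in Eq.~\eqref{eq:precision} below, the posterior precisions are proportional to these counts.
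This gives $\SE_4\approx\frac12\ln2\approx0.35$ and $\SE_5\approx-\frac12\ln6\approx-0.90$.

\section{Discussion}\label{sec:discussion}

\subsection{Summary of Contributions}

Up to closure, we have determined the set of synergy spectra for finite alphabets and for Gaussian systems with vector-valued sources.
In the finite case, quadratically many linear inequalities suffice for every number of sources.
We have also found the least average information in groups of each size that is compatible with a given spectrum.

\subsection{Reading a Spectrum}

By Lemmas~\ref{lem:necessity}--\ref{lem:realization}, every spectrum is reproduced in the limit by thresholds and repetition alone.
Thresholds express interaction among the sources.
Repetition comes from the definition, which draws $n_K$ samples at order $K$.
Since $n_K$ rises and then falls, repetition adds to the low orders and subtracts from the high ones.
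A nonnegative low-order effect is therefore automatic, and a vanishing high-order effect may be a cancellation.
Reporting $\bar I_K$ next to $\SE_K$ would separate the systems in Corollary~\ref{cor:flat} from fully redundant ones.

\subsection{Limitations and Future Work}

Our constructions use growing alphabets, or Gaussian sources of dimension greater than one.
The inequalities remain valid for binary variables and for scalar Gaussian sources, but we have not determined the attainable sets in those cases.
Nor have we determined which boundary points of $\Gamma_N$ are attained exactly, or the largest value of $\bar I_K$ compatible with a given spectrum.

\appendix

\section{Proof of Lemma~\ref{lem:necessity}}\label{app:necessity}

For a list of copies $\bY=(Y_e)_{e\in E}$ and $B\subseteq E$, conditional independence gives
\begin{equation}\label{eq:ci}
I(T;\bY_B)=H(\bY_B)-\sum_{e\in B}H(Y_e\mid T).
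\end{equation}
If $A\subseteq A'$, deleting coordinates from a copy of $A'$ yields a copy of $A$.
Hence shrinking the sets in a list amounts to applying a function to each member, and cannot increase the information about $T$.

We use the total correlation~\cite{watanabe} and the dual total correlation~\cite{han},
\[
C(\bY)=\sum_eH(Y_e)-H(\bY),\qquad D(\bY)=H(\bY)-\sum_eH(Y_e\mid\bY_{E\setminus e}),
\]
and write $C_K=C(\bY_K)$ and $D_K=D(\bY_K)$.
By~\eqref{eq:ci}, $C(\bY)=\sum_eI(T;Y_e)-I(T;\bY)$.
In particular,
\begin{equation}\label{eq:CK}
C_K=n_K\bar I_K-F_K .
\end{equation}

Let $\cB$ be a random subset of $E$ that contains each element with the same probability $p<1$.
Define
\begin{equation}\label{eq:G}
G(\bY)=\frac{\E\,H(\bY_\cB)-pH(\bY)}{1-p}=\frac{\E\,I(T;\bY_\cB)-pI(T;\bY)}{1-p}.
\end{equation}
The two expressions agree by~\eqref{eq:ci}.
Whenever a list is chosen at random, information quantities are computed for each fixed choice and then averaged.

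The first auxiliary lemma collects standard consequences of Shearer's inequality~\cite{shearer,mt}, which states that $\E\,H(\bY_\cB\mid W)\ge pH(\bY\mid W)$ for every random variable $W$.

\begin{lemma}\label{lem:gap}
We have $0\le G(\bY)\le D(\bY)$.
None of $G$, $D$, and $C$ increases when each $Y_e$ is replaced by a function $Z_e$ of $Y_e$.
\end{lemma}

\begin{proof}
For every $B$ we have $H(\bY_B)-H(\bZ_B)=H(\bY_B\mid\bZ_B)\ge H(\bY_B\mid\bZ)$.
Therefore
\[
(1-p)\bigl(G(\bY)-G(\bZ)\bigr)\ge\E\,H(\bY_\cB\mid\bZ)-pH(\bY\mid\bZ)\ge0 .
\]
Taking $\bZ$ constant gives $G\ge0$.
If $\cB$ omits one uniformly chosen element, then $G=D$, so $D$ is monotone as well.
The monotonicity of $C$ is the data processing inequality for the relative entropy between a joint law and the product of its marginals.
Finally,
\[
H(\bY_B)=H(\bY)-H(\bY_{E\setminus B}\mid\bY_B)\le H(\bY)-\sum_{e\notin B}H(Y_e\mid\bY_{E\setminus e}),
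\]
and averaging over $\cB$ gives $G\le D$.
\end{proof}

The next lemma is a randomized form of the step that extends symmetric chains at both ends; compare Griggs~\cite{griggs}.

\begin{lemma}\label{lem:match}
\textup{(a)} If $K\le L\le N-K$, there is an injection $\phi:\cL_K\to\cL_L$ with $A\subseteq\phi(A)$ for all $A$.

\textup{(b)} Let $K$ be low, and let $\phi:\cL_K\to\cL_{N-K}$ be a bijection as in \textup{(a)}.
There is a random family $\cB\subseteq\cL_K$ that contains each set with probability $p_K$, together with bijections $\alpha:\cB\to\cL_{K-1}$ and $\beta:\cB\to\cL_{K^*}$, such that
\[
\alpha(A)\subset A\subseteq\phi(A)\subset\beta(A)\qquad\text{for all }A\in\cB .
\]
\end{lemma}

\begin{proof}
(a) The inclusion graph between $\cL_K$ and $\cL_L$ is regular on each side, and $n_K\le n_L$.
Counting edges verifies Hall's condition.

(b) Form a network with the three layers $\cL_{K-1}$, $\cL_K$, and $\cL_{K^*}$.
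Draw an arc $A^-\to A$ when $A^-\subset A$, and an arc $A\to A^+$ when $\phi(A)\subset A^+$.
Consider the nonnegative flows in which each first-layer vertex emits one unit, each third-layer vertex absorbs one unit, and each second-layer vertex passes on what it receives, which is at most one unit.
By the integrality theorem for network flows~\cite{schrijver}, these flows form a polytope with integral vertices.

Each outer vertex meets $K^*$ arcs.
Each second-layer vertex has $K$ incoming and $K$ outgoing arcs.
The constant flow $1/K^*$ is therefore feasible, and it sends $p_K$ through each second-layer vertex.
Write it as the mean of a random integral flow.
An integral flow is a union of disjoint paths $\alpha(A)\to A\to\beta(A)$ that cover both outer layers.
Let $\cB$ be the set of their second-layer vertices.
\end{proof}

\begin{lemma}\label{lem:extra}
Let $\bZ$ consist of $\bY_K$ and a random collection of further copies of sets in $\cL_K$.
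Suppose that the expected number of further copies is $\lambda$ for each set.
Then
\[
\E\,I(T;\bZ)\le F_K+\lambda(F_K-D_K),\qquad \E\,C(\bZ)\ge(1+\lambda)C_K+\lambda D_K .
\]
\end{lemma}

\begin{proof}
Let $\bY_K^{-A}$ be $\bY_K$ without $\bS'_A$, and put $\delta_A=H(\bS'_A\mid\bY_K^{-A})-H(\bS'_A\mid T)$.
By~\eqref{eq:ci}, $\sum_A\delta_A=F_K-D_K$.

Add the further copies one at a time.
Adding a copy $X$ of $A$ to the current list $\mathbf W$ increases the information by
\[
H(X\mid\mathbf W)-H(X\mid T)\le H(X\mid\bY_K^{-A})-H(X\mid T)=\delta_A .
\]
The equality holds because $(T,X,\bY_K^{-A})$ and $(T,\bS'_A,\bY_K^{-A})$ have the same law.
Summing and averaging proves the first claim.
The second follows from the first, since $\E\,C(\bZ)=(1+\lambda)(C_K+F_K)-\E\,I(T;\bZ)$ by~\eqref{eq:CK}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:necessity}]
\textbf{Step 1:} Monotonicity.
Let $K\le L\le N-K$, and take $\phi$ from Lemma~\ref{lem:match}(a).
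In $\bY_L$, shrink each $\phi(A)$ to $A$ and replace all other members by constants.
The result has the law of $\bY_K$ together with some constants, which affect neither the information nor $C$ and $D$.
By Lemma~\ref{lem:gap},
\begin{equation}\label{eq:mono}
F_K\le F_L,\qquad C_K\le C_L,\qquad D_K\le D_L\qquad\text{for }K\le L\le N-K .
\end{equation}
Applied to consecutive orders, the first inequality gives~\eqref{eq:I}.

\textbf{Step 2:} Mirror orders.
Let $K$ be low, and take $\phi,\cB,\alpha,\beta$ from Lemma~\ref{lem:match}(b).
Define $G$ using this $\cB$ and $p=p_K$.
Let $\tilde\bY=(\bS'_{\phi(A)})_{A\in\cL_K}$, which is $\bY_{K^*-1}$ with its members relabeled.
Shrinking each $A\in\cB$ to $\alpha(A)$ shows that $F_{K-1}\le I(T;(\bY_K)_\cB)$.
Shrinking each $\beta(A)$ to $\phi(A)$ shows that $I(T;\tilde\bY_\cB)\le F_{K^*}$.
By~\eqref{eq:R}, \eqref{eq:G}, and Lemma~\ref{lem:gap},
\[
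R_K\le G(\bY_K)\le G(\tilde\bY)\le R_{K^*}.
\]
This proves~\eqref{eq:III} when $K=L^*$.
It also proves~\eqref{eq:II}, because $G\ge0$ and every high order is the mirror of a low one.
Since $G\le D$, we obtain in addition
\begin{equation}\label{eq:RD}
R_K\le D_K\qquad\text{for low }K .
\end{equation}

\textbf{Step 3:} High intercepts.
Let $L$ be high, apply Lemma~\ref{lem:match}(b) to the low order $L^*$, and put $p=L^*/L$.
We enlarge every set of $\cL_{L-1}$.
If $A\in\cB$, replace $\phi(A)$ by $\beta(A)$.
Otherwise, add to $\phi(A)$ one of its $L^*$ missing elements, chosen uniformly.
The first rule produces every set of $\cL_L$ exactly once.
The second produces on average $L(1-p)/L^*=(1-p)/p$ further copies of each.
Lemma~\ref{lem:extra} gives
\[
F_{L-1}\le F_L+\frac{1-p}{p}(F_L-D_L),
\]
which by~\eqref{eq:R} is the inequality $D_L\le R_L$.

\textbf{Step 4:} The remaining pairs.
Let $L$ be high and $2\le K<L^*$.
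Then $K\le L\le N-K$, so \eqref{eq:RD}, \eqref{eq:mono}, and Step~3 give $R_K\le D_K\le D_L\le R_L$.
\end{proof}

\section{Proof of Lemma~\ref{lem:decomposition}}\label{app:decomposition}

\begin{proof}
\textbf{Step 1:} The sequence $t_K$ is nondecreasing.
We have $t_0=0$, and by~\eqref{eq:ratio} and~\eqref{eq:t},
\[
t_K-t_{K-1}=
\begin{cases}
\gamma_K(c_K-R_K) & \text{if $K$ is low},\\
s_K/n_K & \text{if $K$ is middle},\\
\gamma_{K^*}(R_K-c_{K^*}) & \text{if $K$ is high}.
\end{cases}
\]
The first expression is nonnegative by the definition of $c_K$, together with $R_1=(1-w_1)s_1\le0$ when $K=1$.
The second is nonnegative by~\eqref{eq:I}, and the third by~\eqref{eq:II} and~\eqref{eq:III}.

\textbf{Step 2:} An integral formula.
Put $\zeta_0=0$ and $\zeta_j=\zeta_{j-1}+(c_{j+1}-c_j)/n_j$ for $1\le j<m$.
This sequence is nondecreasing.
Define $r(x)=n_j$ for $\zeta_{j-1}<x\le\zeta_j$ with $j<m$, and $r(x)=n_m$ for $x>\zeta_{m-1}$.
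We claim that
\begin{equation}\label{eq:integral}
F_K=\int_0^{t_K}\min\{n_K,r(x)\}\,dx,\qquad K\in[N].
\end{equation}
For $K=N$ this holds because $n_N=1$ and $t_N=F_N$.
For $K<N$, let $\ell=\min\{K,N-K\}$, so that $1\le\ell\le m$ and $n_K=n_\ell$.
Summation by parts, with $c_1=0$, gives $\sum_{j\le\ell}\gamma_jc_j=\zeta_{\ell-1}-c_\ell/n_\ell$.
Hence
\begin{equation}\label{eq:tzeta}
t_K=\zeta_{\ell-1}+\frac{F_K-c_\ell}{n_K}.
\end{equation}
By~\eqref{eq:I} and~\eqref{eq:R}, we have $F_\ell\ge0$ and $R_j\le F_j\le F_\ell$ for $j\le\ell$.
Thus $c_\ell\le F_\ell$, and~\eqref{eq:tzeta} at the order $\ell$ gives $t_\ell\ge\zeta_{\ell-1}$.
By Step~1, $t_K\ge\zeta_{\ell-1}$ as well.
Now $r\le n_K$ on $(0,\zeta_{\ell-1}]$, and $r\ge n_K$ beyond this interval.
The integral in~\eqref{eq:integral} therefore equals
\[
\sum_{j<\ell}n_j(\zeta_j-\zeta_{j-1})+n_K(t_K-\zeta_{\ell-1})=c_\ell+(F_K-c_\ell)=F_K .
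\]

\textbf{Step 3:} The triples.
Cut $(0,t_N]$ at the points $t_K$ and $\zeta_j$.
For the $i$-th piece, let $x_i$ be its length, $r_i$ the value of $r$ on it, and $k_i$ the least $K$ for which it lies in $(0,t_K]$.
The pieces with $k_i\le K$ partition $(0,t_K]$.
Their lengths sum to $t_K$, and~\eqref{eq:integral} becomes~\eqref{eq:mixture}.
\end{proof}

\section{Proof of Lemma~\ref{lem:realization}}\label{app:realization}

\begin{proof}
The set of attainable limits is closed, so we may assume that the $x_i$ and $H_0$ are positive rationals.
After splitting triples into equal parts, we may assume that all $x_i$ equal one number $\tau$ and that $H_0=\tau M$ for an integer $M$.
Put
\[
f(K,n)=\sum_{i:\,k_i\le K}\min\{n,r_i\}.
\]
We need only the pairs $(K,n)$ with $n\in\{1,n_K\}$.
For these, $f(K,n)\le F_K/\tau\le M$.

\textbf{Step 1:} A linear system.
Let $q$ be a large prime, let $T$ be uniform on $\Fq^M$, and fix matrices $Q_i\in\Fq^{r_i\times M}$.
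Draw independent uniform row vectors $\xi_i\in\Fq^{r_i}$, independently of $T$, and put $W_i=(\xi_i,\xi_iQ_iT)$.
Share each $W_i$ with threshold $k_i$, using independent randomness.
Each source consists of one share of every $W_i$.

A group of $K$ sources determines $(W_i)_{k_i\le K}$, and is independent of $T$ given these variables.
Hence $n$ copies of sets of size $K$ carry the same information as the pair $(X,XQT)$.
Here $Q$ is the vertical stack of the $Q_i$, and $X$ is block diagonal and independent of $T$.
The $i$-th block of $X$ is an independent uniform $n\times r_i$ matrix if $k_i\le K$, and is zero otherwise.
The information in this pair is $\E[\rank(XQ)]\log q$.

\textbf{Step 2:} Choosing $Q$.
A uniform matrix of fixed size over $\Fq$ has full rank with probability tending to one as $q\to\infty$.
Thus $\rank X$, which never exceeds $f(K,n)$, equals $f(K,n)$ with probability tending to one.
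Suppose that $Q$ is also drawn uniformly.
Multiplying $f(K,n)$ linearly independent rows of $X$ by $Q$ gives a uniform $f(K,n)\times M$ matrix, and $f(K,n)\le M$.
So the nonnegative deficit $f(K,n)-\rank(XQ)$ has mean tending to zero.
Sum the deficits over the finitely many pairs $(K,n)$, and fix a $Q$ for which the conditional mean of this sum is at most its overall mean.
For this $Q$, the information in Step~1 is $(f(K,n)-o(1))\log q$ for all these pairs.

\textbf{Step 3:} Scaling.
We use the usual dilution device for entropy vectors~\cite{zy}.
Let $\lambda=\tau/\log q$.
With probability $1-\lambda$, replace the target and all sources by a blank symbol.
The target and every copy reveal whether this has happened.
Hence each of the informations above, and also $H(T)$, changes from its value $v$ to $h_2(\lambda)+\lambda v$, where $h_2$ is the binary entropy.
As $q\to\infty$, the profile tends to $\tau f(K,n_K)=F_K$, the information $I(T;\bS_A)$ tends to $\tau f(|A|,1)$, and $H(T)$ tends to $\tau M$.
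\end{proof}

\section{Proofs of Theorem~\ref{thm:cone} and Corollary~\ref{cor:range}}\label{app:cone}

\begin{proof}[Proof of Theorem~\ref{thm:cone}]
(i) This is Lemma~\ref{lem:necessity}, together with $I(T;\bY_K)\le H(T)$.

(ii) The first assertion follows from Lemmas~\ref{lem:decomposition} and~\ref{lem:realization}.
For the second we correct an approximation by an exact system, as Mat\'u\v{s}~\cite{matustwo} does for entropy functions.
For small $\eta>0$, the vector $s'=s-\eta(1,\dots,1)$ lies in $\Gamma_N$, and $H'=H_0-(N+1)\eta$ exceeds all its partial sums.
The two lemmas give a system whose spectrum $s''$ and target entropy $H''$ are so close to $s'$ and $H'$ that
\[
s_K-s''_K\ge0\quad\text{for all }K,\qquad H_0-H''\ge\sum_K(s_K-s''_K).
\]
By Observation~\ref{obs:two}(a), some system has spectrum $s-s''$ and target entropy $H_0-H''$.
Combine the two systems independently.

(iii) Families \eqref{eq:I} and~\eqref{eq:II} contain $N$ inequalities in total, and~\eqref{eq:III} contains $\sum_{j=1}^m(j-1)=\binom m2$.
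The cone contains the nonnegative orthant, so it has full dimension.
It therefore suffices to find, for each inequality, a point that violates only that one.

By~\eqref{eq:R}, the $s_K$ with $K\le(N+1)/2$ and the $R_L$ with $L$ high are linear coordinates on $\mathbb R^N$.
For low $J$ we have $R_J=s_1+\dots+s_{J-1}-(w_J-1)s_J$, with $w_J>1$.
Thus $R_J$ can be made as negative as we wish by taking $s_J$ large, once the earlier entries are fixed.
Coordinates not mentioned below are zero.
\begin{itemize}
\item For~\eqref{eq:I} at $K$, take $s_K=-1$ and all high intercepts sufficiently large.
\item For~\eqref{eq:II} at $L$, choose $s_2,\dots,s_m\ge0$ in turn so that $R_2,\dots,R_m\le-1$, and take $R_L=-1$.
\item For~\eqref{eq:III} at $(K,L)$, take $s_{K-1}=1$, so that $R_K=1$ and $R_J\le0$ for $J<K$.
Choose $s_{K+1},\dots,s_m\ge0$ in turn so that $R_J\le0$ for $K<J\le m$.
Take $R_L=0$ and all other high intercepts equal to $1$.\qedhere
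\end{itemize}
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:range}]
(i) The equivalence follows from~\eqref{eq:I} and Observation~\ref{obs:two}(b).
Adding a suitable nonnegative spectrum to that of Observation~\ref{obs:two}(b) gives any pattern of signs at the high orders.

(ii) The inequalities are linear.
By Lemmas~\ref{lem:necessity} and~\ref{lem:decomposition}, it suffices to check them when $F_K=\min\{n_K,r\}$ for $K\ge k$ and $F_K=0$ for $K<k$.
Such a profile has $I=F_N=1$, $s_K\le F_K\le n_K$, and $0\le F_1\le F_{N-1}$.
For high $L$ it also satisfies
\[
s_L\ge\min\{n_L,r\}-\min\{n_{L-1},r\}\ge n_L-n_{L-1}.
\]
These bounds give all the claims.
For sharpness, use Lemma~\ref{lem:realization} with $r=n_m$.
The choice $k=K$ gives $s_K=n_K$, the choice $k=1$ gives $s_L=n_L-n_{L-1}$ for all high $L$, and the choice $k=N$ gives $\TSE=1$.

(iii) Put $\Delta_K=F_{N-K}-F_K$ for $1\le K\le m$.
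Then $\Delta_K\ge0$ by~\eqref{eq:mono}, and $\Delta_1=\TSE-\Syn$.
By~\eqref{eq:R}, inequality~\eqref{eq:III} with $L=K^*$ reads $\Delta_{K-1}\ge p_K\Delta_K$.
If $\Delta_1=0$, all $\Delta_K$ therefore vanish, so $F_{N-K}=F_K$ for $1\le K\le N-1$.
Taking differences proves the claim.
\end{proof}

\section{Proof of Theorem~\ref{thm:hidden}}\label{app:hidden}

\begin{proof}
Part (ii) follows from Lemmas~\ref{lem:decomposition} and~\ref{lem:realization}.
By~\eqref{eq:CK}, part (i) is equivalent to
\[
\frac{C_K}{n_K}\ge\sum_{j=1}^{\min\{K,N-K\}}\gamma_jc_j .
\]
For $K=1$ and $K=N$ the right side is zero, and $C_K\ge0$.
For $1\le K\le m$ we have $C_{N-K}\ge C_K$ by~\eqref{eq:mono}.
It therefore suffices to prove that
\begin{equation}\label{eq:increment}
\frac{C_K}{n_K}-\frac{C_{K-1}}{n_{K-1}}\ge\gamma_Kc_K\qquad\text{for }2\le K\le m .
\end{equation}
We bound the left side in two ways.

First, deleting a uniform element from a uniform member of $\cL_K$ gives a uniform member of $\cL_{K-1}$, so $\bar I_K\ge\bar I_{K-1}$.
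By~\eqref{eq:CK} and~\eqref{eq:ratio}, the left side of~\eqref{eq:increment} equals $\bar I_K-\bar I_{K-1}+\gamma_KR_K$.
It is thus at least $\gamma_KR_K$.

Second, take $\cB$ and $\alpha$ from Lemma~\ref{lem:match}(b), and put $p=p_K$.
Shrink each $A\in\cB$ to $\alpha(A)$, and delete a uniformly chosen element from every other set in $\cL_K$.
This produces each set of $\cL_{K-1}$ once, and on average $K^*(1-p)/K=(1-p)/p$ further copies of it.
Lemmas~\ref{lem:gap} and~\ref{lem:extra} give
\[
C_K\ge\frac1p\,C_{K-1}+\frac{1-p}{p}\,D_{K-1}.
\]
Dividing by $n_K=n_{K-1}/p$ shows that the left side of~\eqref{eq:increment} is at least $\gamma_KD_{K-1}$.

Finally, $D_{K-1}\ge0$, and $D_{K-1}\ge D_J\ge R_J$ for $2\le J<K$ by~\eqref{eq:mono} and~\eqref{eq:RD}.
Hence $\max\{R_K,D_{K-1}\}\ge c_K$, which proves~\eqref{eq:increment}.
\end{proof}

\section{Proof of Theorem~\ref{thm:gauss}}\label{app:gauss}

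\begin{proof}
After an invertible affine change, we may assume that all variables are centered and that $T$ has covariance $\mathbb I$.
Write $\bS_A=B_AT+\varepsilon_A$, where $\varepsilon_A$ is independent of $T$ and has covariance $\Sigma_A\succ0$.
The Fisher information matrix of $\bS_A$ is $J_A=B_A^\top\Sigma_A^{-1}B_A$, and Bayes' rule gives $\Cov(T\mid\bS_A)^{-1}=\mathbb I+J_A$.
Conditioning on more variables reduces a Gaussian covariance, so $J_A\preceq J_{A'}$ for $A\subseteq A'$.
Let $\bar J_K$ be the average of $J_A$ over $\cL_K$, with $\bar J_0=0$.
Averaging over nested pairs gives $\bar J_{K-1}\preceq\bar J_K$.
Fisher information adds over conditionally independent observations, so
\begin{equation}\label{eq:precision}
\Psi_K^{-1}=\mathbb I+\sum_{A\in\cL_K}J_A=\mathbb I+n_K\bar J_K,\qquad F_K=\tfrac12\log\det(\mathbb I+n_K\bar J_K).
\end{equation}
This is the precision form of the covariance identity in~\cite[Theorem~1]{gauss}.

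(i) Let $\rho_{j,K}$ be the $j$-th largest eigenvalue of $\bar J_K$.
By Weyl's monotonicity theorem~\cite{hj}, adding a positive semidefinite matrix does not decrease any ordered eigenvalue.
Hence every profile has the form~\eqref{eq:gauss}.
The set described by~\eqref{eq:gauss} is closed, because a bound on $F_N$ bounds all the $\rho_{j,K}$.

For the converse, additivity reduces the problem to $d=1$.
Given $0=\rho_0\le\rho_1\le\dots\le\rho_N$, put $a_k=\rho_k-\rho_{k-1}$ and $W_k=\sqrt{a_k}\,T+Z_k$.
We use a real version of Shamir's scheme.
For $\tau>0$, let $S_i=(S_{i,k})_{k\in[N]}$, where
\[
S_{i,k}=W_k+\tau\sum_{l=1}^{k-1}i^{\,l}U_{k,l}+\tau^{-1}V_{k,i},
\]
and $T$ and all the $Z_k$, $U_{k,l}$, and $V_{k,i}$ are independent standard normal variables.
The joint covariance is positive definite because of the $V_{k,i}$.

Fix $A$ and $k$, consider the block $(S_{i,k})_{i\in A}$, and let $\tau\to\infty$.
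If $|A|<k$, the matrix $(i^{\,l})_{i\in A,\,1\le l<k}$ has full row rank.
The noise covariance of the block is then at least a positive multiple of $\tau^2\mathbb I$, and its Fisher information tends to zero.
If $|A|\ge k$, polynomial interpolation at zero recovers $W_k$ up to independent noise of variance $O(\tau^{-2})$.
The Fisher information is then at least $a_k/(1+O(\tau^{-2}))$.
It is at most $a_k$, since the block is generated from $W_k$ and independent noise.
The blocks are conditionally independent given $T$, so $J_A\to\sum_{k\le|A|}a_k=\rho_{|A|}$.
By~\eqref{eq:precision}, $F_K\to\frac12\log(1+n_K\rho_K)$.

(ii) For high $L$ we have $n_L<n_{L-1}$, and hence
\[
\frac{1+n_L\rho_{j,L}}{1+n_{L-1}\rho_{j,L-1}}\ge\frac{n_L}{n_{L-1}}=\frac{N+1-L}{L}.
\]
The ratio approaches this bound when all the $\rho_{j,K}$ are equal and tend to infinity.
The claim now follows from (i).

(iii) If $K\le(N+1)/2$, then $n_{K-1}\le n_K$, so $n_{K-1}\bar J_{K-1}\preceq n_K\bar J_K$.
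Equation~\eqref{eq:precision} gives $\Psi_{K-1}\succeq\Psi_K$.
If $K$ is high, then (ii) provides a system with $\SE_K<0$, and the ordering fails in that system.
\end{proof}

\end{document}
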